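# MULTIPERIOD DUAL DOMINANCE AND THE RISK MODELS THAT ARE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which risk-averse objectives can be rewritten as risk-neutral stochastic programs. By this we mean programs whose data do not depend on the scenario tree and in which probabilities enter only through the expected objective. A real functional on finite $T$-period trees is the value of such a program, jointly concave and nondecreasing in the outcomes, if and only if it is concave, nondecreasing, version independent, and never lowered by additional information. The program can be taken linear, in general with infinitely many variables and constraints, and only its first stage depends on the functional. The proof extends the absolute Lorenz curve and the dual description of second degree stochastic dominance to scenario trees. For Lipschitz functionals in this class, scalar outcomes in $[0,1]$ and fixed $T\ge2$, the worst-case number of variables needed for accuracy $\varepsilon$ is a tower of $T-1$ exponentials with $\Theta(\varepsilon^{-1/2})$ on top. In one period, even if finitely many independent copies of the outcome may be used, the mean–semideviation models have no concave formulation of this kind, and the tail Gini model with $p<1$ has none with finitely many variables and an attained maximum.

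**Key words.** Stochastic dominance, mean–risk analysis, multistage stochastic programming, polyhedral risk measures, value of information, Fenchel duality.

**AMS subject classifications.** Primary, 90C15, 91B06; Secondary, 60E15, 90C46, 91G70

## 1. Introduction

A risk-averse decision problem is easiest to handle when it can be turned into a risk-neutral one. One adds variables and constraints, maximizes an ordinary expectation, and applies the methods of stochastic programming. The best known example is the *tail Value-at-Risk* [24],

$$\mathrm{TVaR}_X(p)=\max_{\xi\in\mathbb R}\ \mathbb E\Big\{\xi-\frac1p(\xi-X)_+\Big\}.\tag{1.1}$$

The expression in braces is the same for every distribution of $X$.

Ogryczak and Ruszczyński [20] traced (1.1) to the Fenchel duality between the expected shortfall $F^{(2)}_X$ and the absolute Lorenz curve $F^{(-2)}_X$. From this duality they obtained a description of second degree stochastic dominance (SSD) and stochastic programs for several mean–risk models consistent with it. Their programs are of three kinds. Tail Value-at-Risk uses one auxiliary first stage variable. Gini's mean difference uses none, but takes two independent copies of the outcome. The tail Gini measure uses a continuum of variables, and they pointed out the difficulty of making it finite dimensional when the scenario probabilities are unequal. The central semideviations are also consistent with SSD [19], but they do not appear in this list. The familiar linear program for absolute deviation [14] has the probabilities in its constraints.

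In multiperiod problems the construction became a definition. Pflug and Ruszczyński [23], Eichhorn and Römisch [7], and Guigues and Römisch [13] introduced risk measures as optimal values of multistage linear programs. Such values are concave, do not depend on how the scenario tree is represented, and do not decrease when information arrives earlier [21, 22]. The last property is rarely shared by nested compositions of one-period measures [15]; see [3] for recent work on those. We know of no multiperiod converse, that is, no intrinsic description of the functionals which the construction produces.

In this paper we prove that converse for nondecreasing functionals on finite scenario trees. The necessary conditions above are sufficient, provided that information received before the first decision is also counted and infinitely many variables are allowed (Theorem 4.2). One linear recourse structure serves all such functionals. When only the condition on information fails, we find the exact distance to the nearest stochastic program (Corollary 4.3). For Lipschitz functionals of bounded scalar outcomes we show that finite linear programs approximate uniformly over all trees, and for two or more periods we find how many variables this takes (Theorem 5.1). We also show that the continuum of variables in the tail Gini model, and the absence of semideviations, are unavoidable in the sense of Theorems 6.2 and 6.3.

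The one-period case of Theorem 4.2 is close to known results. Concavity of risk measures in the distribution was studied in [1] and related to convexity of the dual penalty in [17]. A transport duality formula for coherent measures generated by a convex set of laws is given in [5]. Risk measures that are minima of expected losses are studied in [8], and the number of variables they need in [11]. In decision theory, a preference for early information has been explained by hidden actions [9, 18], for one- and two-stage lotteries and without joint concavity in actions and outcomes. Our tools include nested distributions [21] and causal couplings; the finite case of Theorem 3.3 is a form of the causal transport duality of [2].

Section 2 states the axioms and proves a Jensen inequality for trees. Section 3 introduces Lorenz functionals, their linear programs, and the dual description of dominance. The characterization is proved in §4, and variables are counted in §5. In §6 we return to one-period mean–risk models, and §7 concludes.

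Larger outcomes are preferred. We write $x_+=\max(x,0)$, $F^{(2)}_X(\xi)=\mathbb E(\xi-X)_+$, and $F_X^{(-2)}(p)=\int_0^pF_X^{(-1)}(s)\,ds$, where $F_X^{(-1)}$ is the quantile function. The set of finitely supported probability measures on $A$ is $\Delta(A)$, and $\langle q,y\rangle=\sum_\theta q(\theta)y(\theta)$ for $q\in\Delta(A)$, $y:A\to\mathbb R$.

## 2. Safety Functionals and Stochastic Programs

Fix $T\ge1$ and $n\ge1$. A *filtration* $\mathcal F=(\mathcal F_0\subset\dots\subset\mathcal F_T)$ consists of finite $\sigma$-algebras. Its *nodes* at stage $t$ are the atoms of $\mathcal F_t$ of positive probability. It is *rooted* if stage $0$ has one node. A *stream* is a pair $(X,\mathcal F)$ in which $X=(X_1,\dots,X_T)$ and $X_t$ is an $\mathcal F_t$-measurable vector in $\mathbb R^n$. We write $Z\cdot X=\sum_{t=1}^TZ_t^\top X_t$.

Streams with the same scenario tree (nodes, succession, probabilities and outcomes) are identified. We may therefore change or extend the probability space at will. We call $\mathcal H$ an *enlargement* of $\mathcal G$, and write $\mathcal G\subset\mathcal H$, if $\mathcal G_t\subset\mathcal H_t$ for $t=0,\dots,T$. If in addition

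$$\mathbb P\{A\mid\mathcal H_t\}=\mathbb P\{A\mid\mathcal G_t\}\quad\text{for all }A\in\mathcal G_{t+1},\ 0\le t<T,\tag{2.1}$$

then $\mathcal G$ is *immersed* in $\mathcal H$, written $\mathcal G\hookrightarrow\mathcal H$. In that case the extra information says nothing about the future of $\mathcal G$. By iteration, (2.1) holds for all $A\in\mathcal G_T$. Thus $\mathcal H_t$ and $\mathcal G_T$ are conditionally independent given $\mathcal G_t$, and

$$\mathbb E\{\xi\mid\mathcal G_T\}=\mathbb E\{\xi\mid\mathcal G_t\}\quad\text{for every }\mathcal H_t\text{-measurable }\xi.\tag{2.2}$$

A *safety functional* $S$ (the negative of a risk functional) assigns a real number to each rooted stream. On a stream with several nodes at stage $0$, it is defined as the expectation of its values on the streams conditioned on these nodes.

**DEFINITION 2.1.** *A safety functional is* admissible *if it satisfies*

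(A1) version independence: *$S(X,\mathcal G)=S(X,\mathcal H)$ whenever $\mathcal G\hookrightarrow\mathcal H$ and $X$ is adapted to $\mathcal G$;*

(A2) *$S(\cdot,\mathcal F)$ is concave and nondecreasing for every $\mathcal F$.*

*It is* information monotone *if it satisfies*

(A3) *$S(X,\mathcal F)\le S(X,\mathcal H)$ whenever $\mathcal F\subset\mathcal H$ and $X$ is adapted to $\mathcal F$.*

Enlargements at stage $0$ are included in (A3). For $T=1$, (A1) says that $S$ depends only on the distribution of a rooted outcome, and (A3) says that $S$ is convex in this distribution.

**DEFINITION 2.2.** *A* program *consists of sets $D_0,\dots,D_T$ and a function $f:D_0\times\dots\times D_T\times\mathbb R^{nT}\to[-\infty,\infty)$. Its* value *on $(X,\mathcal F)$ is*

$$\sup\ \mathbb E\,f(u_0,\dots,u_T,X),$$

*taken over all $\mathcal F_t$-measurable decisions $u_t\in D_t$. The program is* concave *if the $D_t$ are convex subsets of real vector spaces and $f$ is jointly concave and nondecreasing in the outcomes.*

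Constraints are expressed by the value $-\infty$. Neither $D_t$ nor $f$ may depend on the stream.

For $T=1$, the next lemma is the known monotonicity of law invariant convex risk measures under conditioning [10].

**LEMMA 2.3.** *Let $S$ be either the value of a concave program or an admissible functional. Let $\mathcal G\hookrightarrow\mathcal H$, let $X$ be adapted to $\mathcal H$, and put $\bar X_t=\mathbb E\{X_t\mid\mathcal G_t\}$. Then $S(X,\mathcal H)\le S(\bar X,\mathcal G)$.*

*Proof.* For a concave program, condition the decisions and outcomes on $\mathcal G_T$. By (2.2), the new decisions are adapted to $\mathcal G$ and the new outcomes are $\bar X$. Jensen's inequality gives the result.

Now let $S$ be admissible. Let $g_0,\dots,g_T$ be the random nodes of $\mathcal G$, and let $W_0,\dots,W_T$ be uniform on $[0,1)$, independent of each other and of $\mathcal G$. Generate nodes $h_0,\dots,h_T$ of $\mathcal H$ as follows. Given $h_{t-1}$ and $g_t$, choose $h_t$ as a step function of $W_t$ with probabilities $\mathbb P\{h_t\mid h_{t-1}\cap g_t\}$; for $t=0$ omit $h_{t-1}$. By (2.1), this reproduces the stream $(X,\mathcal H)$. Hence

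$$X_t=\xi_t(g_t,W),\qquad \bar X_t=\int\xi_t(g_t,w)\,dw,$$

where each $\xi_t(g_t,\cdot)$ is constant on the cells of a finite partition into boxes.

Fix an integer $N$. Take a finite partition of $[0,1)$ into intervals which is invariant under rotation by $1/N$ and on whose cells all the step functions are constant. Let $\mathcal K_t$ be generated by $\mathcal G_t$ and the cells containing $W_0,\dots,W_t$. Then $\mathcal G\hookrightarrow\mathcal K$.

For $j\in\{0,\dots,N-1\}^{T+1}$, replacing $W$ by $W+j/N$ modulo $1$ gives a copy $(X^j,\mathcal H^j)$ of $(X,\mathcal H)$. Given $\mathcal K_t$, the law of its next node depends only on its current node, so $\mathcal H^j\hookrightarrow\mathcal K$. By (A1), $S(X^j,\mathcal K)=S(X,\mathcal H)$.

The average of the $X^j$ is a Riemann sum. Each of its coordinates is therefore within $C/N$ of that of $\bar X$, with $C$ independent of $N$. By (A2) and (A1),

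$$S(X,\mathcal H)\le S(\bar X+C/N,\mathcal K)=S(\bar X+C/N,\mathcal G).$$

The function $S(\cdot,\mathcal G)$ is finite and concave on a finite dimensional space, hence continuous. Let $N\to\infty$. □

**COROLLARY 2.4.** *If the value of a program is finite on all streams, it is an information monotone safety functional. If the program is also concave, its value is admissible.*

*Proof.* The optimization separates over the nodes of stage $0$, and an enlargement only adds policies. For a concave program, (A2) follows by taking convex combinations of policies. Axiom (A1) follows from (A3) and Lemma 2.3. □

## 3. Lorenz Functionals and Dual Dominance

The number $F^{(-2)}_X(p)$ is the least value of $\mathbb E\,ZX$ over all couplings of $X$ with the indicator $Z$ of an event of probability $p$. To extend it to trees we replace $Z$ by a *price stream*, that is, a stream with nonnegative outcomes.

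**DEFINITION 3.1.** *A* causal coupling *from $(Z,\mathcal G)$ to $(X,\mathcal F)$ is a realization of both streams on one space such that $\mathcal G\hookrightarrow\mathcal G\vee\mathcal F$. For a rooted price stream $(Z,\mathcal G)$, the* Lorenz functional *is*

$$L_Z(X,\mathcal F)=\min\ \mathbb E\,Z\cdot X,\tag{3.1}$$

*where the minimum is over these couplings.*

The transition probabilities of $\mathcal G$ are given, so (2.1) is linear in the joint probabilities of pairs of final nodes. Causal couplings thus form a polytope, which contains the independent coupling.

We describe a node of a price stream by its current price and the law of what follows, as in [21]. Define the sets of *types*

$$\Theta_T=\mathbb R^n_+,\qquad \Theta_t=\mathbb R_+^n\times\Delta(\Theta_{t+1})\quad(0<t<T),\qquad\Theta_0=\mathbb R\times\Delta(\Theta_1).$$

We write $\theta=(z_\theta,q_\theta)$, with $\theta=z_\theta$ at stage $T$. At stage $0$ we also write $\theta=(\alpha,q)$. Nonempty sets $N_t\subset\Theta_t$ form a *closed family* if $q_\theta\in\Delta(N_{t+1})$ for all $\theta\in N_t$, $t<T$. Every nonempty finite $N_0$ is the first member of a finite closed family.

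Each closed family defines a linear program:

$$\max\quad\mathbb E\sum_{t=0}^Tv_t\tag{3.2a}$$

$$\text{subject to}\quad v_0+\langle q,y_0\rangle\le\alpha,\qquad(\alpha,q)\in N_0,\tag{3.2b}$$

$$v_t+\langle q_\theta,y_t\rangle-y_{t-1}(\theta)\le z_\theta^\top X_t,\qquad\theta\in N_t,\quad t=1,\dots,T.\tag{3.2c}$$

The decision at stage $t$ consists of $v_t\in\mathbb R$ and $y_t\in\mathbb R^{N_{t+1}}$. There is no $y_T$, and terms containing it are omitted throughout. Since $z_\theta\ge0$ for $t\ge1$, this is a concave program in the sense of Definition 2.2.

On a given tree the variables $y$ can be eliminated. For an adapted $v$, define $y^v$ backwards. At a node $a$ of stage $t-1$, and for every $\theta\in\Theta_t$, put

$$y^v_{t-1}(a)(\theta)=\max_{b\text{ child of }a}\big[v_t(b)+\langle q_\theta,y_t^v(b)\rangle-z_\theta^\top X_t(b)\big].\tag{3.3}$$

For $t=T$ this is a Fenchel conjugation.

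**LEMMA 3.2.** *The pair $(v,y^v)$ always satisfies (3.2c). If $(v,y)$ is feasible, so is $(v,y^v)$.*

*Proof.* The first assertion is immediate from (3.3). If $(v,y)$ is feasible, backward induction gives $y_t^v\le y_t$ on $N_{t+1}$, and so (3.2b) is preserved. □

A *type process* for $(X,\mathcal F)$ consists of an enlargement $\mathcal H\supset\mathcal F$ and $\mathcal H_t$-measurable types $\theta_t\in\Theta_t$, $t=0,\dots,T$, such that $\theta_{t+1}$ has conditional law $q_{\theta_t}$ given $\mathcal H_t$. Its *cost* is

$$\mathbb E\Big\{z_{\theta_0}+\sum_{t=1}^Tz_{\theta_t}^\top X_t\Big\}.$$

**THEOREM 3.3.** *For every closed family and every stream, the value of (3.2) equals the infimum $\Phi$ of the costs of type processes with $\theta_0\in N_0$. In particular, it depends on the family only through $N_0$. If $\Phi>-\infty$, the maximum in (3.2) is attained.*

*Proof.* A type process starting in $N_0$ stays in the family. Since $y_t$ is $\mathcal H_t$-measurable, $\mathbb E\,y_t(\theta_{t+1})=\mathbb E\langle q_{\theta_t},y_t\rangle$. Add the constraints indexed by $\theta_0,\dots,\theta_T$ and take expectations. The terms with $y$ cancel, so the value is at most $\Phi$. Also $\Phi<\infty$, because a type process can be run independently of $\mathcal F$.

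Suppose first that the family is finite. Then (3.2) is a feasible and bounded finite linear program. Its dual has variables $\pi(a,\theta)\ge0$, for nodes $a$ and types $\theta$ of the same stage, and constraints

$$\sum_\theta\pi(a,\theta)=\mathbb P\{a\},\qquad\sum_{b\text{ child of }a}\pi(b,\theta')=\sum_\theta\pi(a,\theta)\,q_\theta(\theta').$$

Take an optimal $\pi$ and draw $(a_0,\theta_0)$ according to it. Given the history up to stage $t$, draw $\theta_{t+1}$ from $q_{\theta_t}$. Then draw a child $a_{t+1}$ of $a_t$ with probability proportional to $\pi(a_{t+1},\theta_{t+1})$. By the second constraint, $(a_t,\theta_t)$ has law $\pi$ at every stage. By the first, the nodes $a_t$ reproduce $\mathcal F$. With the filtration of histories, this is a type process whose cost is the dual optimal value. The finite case follows.

In general we may assume $\Phi>-\infty$. Call $v$ *normalized* if its largest value among the children of each nonterminal node is $0$. Adding a constant to $v$ at all children of a node $a$ adds that constant to $y^v(a)$. If we also subtract it from $v(a)$, then the objective and the sums $v(a)+\langle q,y^v(a)\rangle$ do not change. Working backwards, we can thus normalize any $v$ without affecting its objective or the feasibility of $(v,y^v)$.

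Fix $\theta^*\in N_0$. For a finite set $A$ with $\theta^*\in A\subset N_0$, let $K_A$ be the set of normalized $v$ with $\mathbb E\sum_tv_t\ge\Phi$ for which $(v,y^v)$ satisfies the constraints (3.2b) indexed by $A$. This set is nonempty by the finite case and Lemma 3.2. It is closed because each $y^v_t(\theta)$ is continuous in $v$.

It is also bounded. Choosing in (3.3) a child with $v_t(b)=0$, we see by induction that $y^v_{t-1}(\theta)$ has a lower bound depending only on $\theta$ and $X$. The constraint indexed by $\theta^*$ then bounds $v_0$ from above. The other $v_t$ are nonpositive, and the objective inequality bounds all of them from below.

The compact sets $K_A$ have the finite intersection property. For $v$ in their intersection, $(v,y^v)$ is feasible and has objective at least $\Phi$. □

Every rooted price stream $(Z,\mathcal G)$ has its own types and initial law,

$$\theta_T=Z_T,\qquad\theta_t=\big(Z_t,\operatorname{law}(\theta_{t+1}\mid\mathcal G_t)\big)\quad(0<t<T),\qquad q=\operatorname{law}(\theta_1).\tag{3.4}$$

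**COROLLARY 3.4.** *$L_Z$ is the value of a finite linear program (3.2) with $N_0=\{(0,q)\}$.*

*Proof.* A causal coupling gives a type process on $\mathcal G\vee\mathcal F$ with the same cost. Conversely, given a type process, draw nodes of $\mathcal G$ successively, using independent randomization. Choose $g_{t+1}$ among the children of $g_t$ of type $\theta_{t+1}$, in proportion to their probabilities. Given $\mathcal H_t$ and $g_t$, the node $g_{t+1}$ then has law $\mathbb P\{\cdot\mid g_t\}$. This is a causal coupling with the same cost. Apply Theorem 3.3. □

For $T=n=1$, take $Z=1/p$ with probability $p$ and $Z=0$ otherwise. With $y_0(0)=0$ and $y_0(1/p)=-\xi/p$, the corollary becomes (1.1).

We say that one rooted stream *dominates* another if every concave program has at least as large a value on the first as on the second. For $T=n=1$ this is SSD. The next theorem extends [20, Thm. 3.2]. Its third condition combines Strassen's coupling [25] with the comparison of information in [4, 12].

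**THEOREM 3.5.** *For rooted streams the following are equivalent:*

(i) *$(X,\mathcal F)$ dominates $(X',\mathcal F')$;*

(ii) *$L_Z(X,\mathcal F)\ge L_Z(X',\mathcal F')$ for every rooted price stream $Z$;*

(iii) *some causal coupling from $(X,\mathcal F)$ to $(X',\mathcal F')$ satisfies $X_t\ge\mathbb E\{X_t'\mid\mathcal F_t\}$ for all $t$.*

*Proof.* Corollary 3.4 shows that (i) implies (ii).

As the coupling varies, the processes $(\mathbb E\{X_t'\mid\mathcal F_t\})_t$ form a polytope $K$. If (iii) fails, $X$ can be strictly separated from the sum of $K$ and the nonnegative orthant. This gives an $\mathcal F$-adapted $Z\ge0$ with

$$L_Z(X,\mathcal F)\le\mathbb E\,Z\cdot X<\min_{Y\in K}\mathbb E\,Z\cdot Y=L_Z(X',\mathcal F').$$

So (ii) implies (iii).

Finally, assume (iii) and let $S$ be the value of a concave program. Enlargement, Lemma 2.3 and monotonicity give $S(X',\mathcal F')\le S(X',\mathcal F\vee\mathcal F')\le S(X,\mathcal F)$. □

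By (iii), dominance between two trees is decided by one system of linear inequalities, with a variable for each pair of scenarios.

## 4. Functionals with Stochastic Programming Formulations

A law $q\in\Delta(\Theta_1)$ generates a Markov chain in which $\theta_1$ has law $q$ and $\theta_{t+1}$ has conditional law $q_{\theta_t}$. Let $(Z^q,\mathcal G^q)$ be the rooted stream of its prices, with the filtration of the chain. For an admissible $S$ define the *dual set*

$$A_S=\big\{(\alpha,q)\in\Theta_0:\ S(X,\mathcal G^q)\le\alpha+\mathbb E\,Z^q\cdot X\ \text{ for all }X\text{ adapted to }\mathcal G^q\big\}.$$

Define also the value of $S$ under the least favorable additional information,

$$\underline S(X,\mathcal F)=\inf_{\mathcal H\supset\mathcal F}S(X,\mathcal H).$$

This is finite. Indeed, by (A1) and (A2), it is at least the value of $S$ on any deterministic stream below $X$.

**THEOREM 4.1.** *If $S$ is admissible, the value of (3.2) with $N_0=A_S$ is $\underline S$, and it is attained.*

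*Proof.* By Theorem 3.3, it suffices to compare the numbers $S(X,\mathcal H)$ with the costs of type processes starting in $A_S$. Both are averages over the stage $0$ nodes of $\mathcal H$. We condition on one such node, so that $\mathcal H$ is rooted.

Consider a type process on $\mathcal H$ with $\theta_0=(\alpha,q)\in A_S$. Let $\mathcal G$ be the filtration generated by its types, and let $Z_t=z_{\theta_t}$. Then $(Z,\mathcal G)$ is a copy of $(Z^q,\mathcal G^q)$, and $\mathcal G\hookrightarrow\mathcal H$. By Lemma 2.3,

$$S(X,\mathcal H)\le S(\bar X,\mathcal G)\le\alpha+\mathbb E\,Z\cdot\bar X=\alpha+\mathbb E\,Z\cdot X.\tag{4.1}$$

After averaging, every cost is at least $\underline S(X,\mathcal F)$.

Conversely, let $\mathcal H$ be given. By (A2), $S(\cdot,\mathcal H)$ has an adapted supergradient $Z\ge0$ at $X$. With $\alpha=S(X,\mathcal H)-\mathbb E\,Z\cdot X$ we have

$$S(X',\mathcal H)\le\alpha+\mathbb E\,Z\cdot X'\quad\text{for all }X'\text{ adapted to }\mathcal H.\tag{4.2}$$

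Take the types (3.4) of $(Z,\mathcal H)$ and put $\theta_0=(\alpha,q)$. This is a type process of cost $S(X,\mathcal H)$. The filtration $\mathcal G$ that it generates is a copy of $\mathcal G^q$ immersed in $\mathcal H$. If $X'$ is adapted to $\mathcal G$, then (A1) allows us to replace $\mathcal H$ by $\mathcal G$ in (4.2). Hence $\theta_0\in A_S$, and the infimum of the costs is at most $\underline S(X,\mathcal F)$. □

We can now state the main result.

**THEOREM 4.2.** *For a safety functional $S$ the following are equivalent:*

(i) *$S$ is the value of a concave program;*

(ii) *$S$ is admissible and is the value of some program;*

(iii) *$S$ is admissible and information monotone;*

(iv) *for some $N_0\subset\Theta_0$, $S$ is the attained value of the linear program (3.2) with $N_t=\Theta_t$ for $t\ge1$.*

*Proof.* Corollary 2.4 gives (i)⇒(ii)⇒(iii). Under (iii) we have $\underline S=S$, so Theorem 4.1 gives (iv). The program in (iv) is concave. □

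In (iv), only the deterministic constraints (3.2b) depend on $S$. The outcomes appear on the right hand side, and only adjacent stages are linked. If the $X_t$ are concave functions of further nonanticipative decisions, substituting them into (3.2c) turns the maximization of $S$ into a convex risk-neutral problem.

**COROLLARY 4.3.** *Let $S$ be admissible. Then $\underline S$ is the greatest program value not exceeding $S$. On the streams with outcomes in a fixed bounded box, the least uniform distance from $S$ to the value of a program is $\kappa/2$, where*

$$\kappa=\sup\big\{S(X,\mathcal F)-S(X,\mathcal H):\ \mathcal F\subset\mathcal H,\ X\text{ in the box}\big\}.$$

*This distance is attained by a program of the form (3.2).*

*Proof.* Every program value $V$ satisfies $V(X,\mathcal F)\le V(X,\mathcal H)$. Thus $V\le S$ implies $V\le\underline S$, and $|V-S|\le\varepsilon$ implies $\kappa\le2\varepsilon$. On the other hand, $0\le S-\underline S\le\kappa$ on the box. The functional $\underline S+\kappa/2$ is obtained by adding $\kappa/2$ to every $\alpha$ in $A_S$. □

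If information at stage $0$ is left out of (A3), we obtain a multiperiod counterpart of Kusuoka's representation [16].

**COROLLARY 4.4.** *For an admissible $S$, considered on rooted streams, the following are equivalent:*

(i) *$S$ is nondecreasing with respect to dominance;*

(ii) *(A3) holds for rooted $\mathcal H$;*

(iii) *$S=\min_{(\alpha,q)\in A_S}(\alpha+L_{Z^q})$.*

*Proof.* An enlarged stream dominates the original one, so (i) implies (ii). Assume (ii). For a causal coupling from $Z^q$ to $X$, the filtration $\mathcal H=\mathcal G^q\vee\mathcal F$ is rooted, and (4.1) gives $S\le\alpha+L_{Z^q}$. The construction following (4.2), with $\mathcal H=\mathcal F$, gives equality for some $(\alpha,q)$. Finally, (iii) implies (i) by Theorem 3.5. □

**REMARK 1.** The representation extends to general distributions under one continuity assumption. Suppose that a real functional $S$ is defined for bounded adapted processes on arbitrary filtered spaces with trivial $\mathcal F_0$, and satisfies (A2) there and (A1), (A3) on trees. Suppose also that, for finitely valued $X$, $S(X,\mathcal F)$ is the supremum of $S(X,\mathcal G)$ over the finite subfiltrations to which $X$ is adapted. Then $S$ is the supremum in (3.2) over finitely valued policies. For finitely valued $X$ this follows at once from Theorem 4.2. For bounded $X$, choose a finitely valued adapted $X'$ with $X'\le X\le X'+\eta$. The value of (3.2) then lies between $S(X-\eta,\mathcal F)$ and $S(X+\eta,\mathcal F)$, and both tend to $S(X,\mathcal F)$ as $\eta\to0$, by concavity.

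## 5. The Number of Variables

In this section $n=1$. Let $\mathcal S_T$ be the class of admissible, information monotone functionals satisfying

$$|S(X,\mathcal F)-S(X',\mathcal F)|\le\Lambda\,\mathbb E\sum_{t=1}^T|X_t-X_t'|\tag{5.1}$$

with $\Lambda=1$. Under (5.1), all prices of $Z^q$ with $(\alpha,q)\in A_S$ lie in $[0,\Lambda]$. To see this, let $X$ in the definition of $A_S$ tend to $-\infty$ at one node and vanish elsewhere.

A program *$\varepsilon$-approximates* $S$ if its value is within $\varepsilon$ of $S$ on every stream with outcomes in $[0,1]$. Its *number of variables* is $\sum_t\dim D_t$, which does not depend on the tree. We write $\exp_j$ for the $j$-fold iterated exponential.

**THEOREM 5.1.** *For every $T\ge2$ there are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$:*

(i) *every $S\in\mathcal S_T$ is $\varepsilon$-approximated by a finite linear program (3.2) with at most $\exp_{T-1}(C\varepsilon^{-1/2})$ variables;*

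(ii) *for some Lorenz functional in $\mathcal S_T$, depending on $\varepsilon$, every $\varepsilon$-approximating concave program has $\dim D_0\ge\exp_{T-1}(c\,\varepsilon^{-1/2})$.*

*For $T=1$, assertion (i) holds with $O(1/\varepsilon)$ variables.*

*Proof of (i).* Restrict $\Theta_1,\dots,\Theta_T$ to types built from prices in $[0,1]$. We define pseudometrics backwards, starting from $d_T(z,z')=|z-z'|$. For $0\le t<T$, let $\mathcal Y_t$ be the set of $1$-Lipschitz functions on $(\Theta_{t+1},d_{t+1})$, required also to be convex if $t=T-1$. Put

$$\rho_t(q,q')=\sup_{y\in\mathcal Y_t}|\langle q-q',y\rangle|,\qquad d_t\big((z,q),(z',q')\big)=|z-z'|+\rho_t(q,q').$$

The diameters of $\Theta_1,\dots,\Theta_T$ are at most $T$. For outcomes in $[0,1]$, backward induction in (3.3) shows that $y^v_t\in\mathcal Y_t$.

Let $\eta=\varepsilon/(2T)$, and let $N_T$ be an $\eta$-dense subset of $[0,1]$ with at most $1+1/\eta$ points. Given $N_{t+1}$, let $Q_t$ be a maximal subset of $\Delta(N_{t+1})$ whose pairwise $\rho_t$-distances exceed $\eta$. For $t\ge1$ put $N_t=N_T\times Q_t$. If $N_{t+1}$ is $r$-dense in $\Theta_{t+1}$, then $Q_t$ is $(r+\eta)$-dense in $\Delta(\Theta_{t+1})$, and $N_t$ is $(r+2\eta)$-dense in $\Theta_t$. Hence $Q_0$ is $\varepsilon$-dense in $\Delta(\Theta_1)$.

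For $q'\in Q_0$ put

$$\alpha(q')=\inf\{\alpha:\ (\alpha,q)\in A_S,\ \rho_0(q,q')\le\varepsilon\}.$$

This is at least the value of $S$ at the zero stream. Let $N_0$ consist of the pairs $(\alpha(q'),q')$ with $\alpha(q')<\infty$. For $y\in\mathcal Y_0$, the infima of $\alpha-\langle q,y\rangle$ over $A_S$ and over $N_0$ differ by at most $\varepsilon$. By Lemma 3.2, in both programs we may choose $v_1,\dots,v_T$ freely, put $y=y^v$, and take $v_0$ equal to the corresponding infimum. So the two values differ by at most $\varepsilon$, and the first is $S$ by Theorem 4.1.

It remains to count. Since $\rho_t(q,q')\le T\|q-q'\|_1$, comparison of volumes gives

$$|Q_t|\le(3T/\eta)^{|N_{t+1}|}.$$

At the last stage a better bound holds. A convex $1$-Lipschitz function on $[0,1]$ can be written as

$$y(z)=y(1)-y'_-(1)(1-z)_++\int_{(0,1)}(\xi-z)_+\,y''(d\xi),$$

where $y''$ has mass at most $2$. Therefore $\rho_{T-1}(q,q')\le3\max_{[0,1]}|F^{(2)}_q-F^{(2)}_{q'}|$. By Bronshtein's theorem [6], a set of convex $1$-Lipschitz functions $[0,1]\to[0,1]$ with pairwise uniform distances above $\eta/3$ has at most $\exp(C_0\eta^{-1/2})$ elements, with $C_0$ absolute. This bounds $|Q_{T-1}|$. The number of variables is $T+1+\sum_{t\ge1}|N_t|$, and the stated estimates follow. □

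*Proof of (ii).* Let $m=\lfloor2^{-T-3}\varepsilon^{-1/2}\rfloor$ and $\gamma=4^{-T}/(2m^2)$, so that $\varepsilon\le\gamma/32$.

*The trees.* We construct sets $I_t$ of even sizes $2m_t$, starting with $I_T=\{j/(2m):1\le j\le2m\}$. Group the elements of $I_{t+1}$ into pairs, and consider the subsets containing one element of each pair. By Hoeffding's inequality, those differing from a given one in fewer than $m_{t+1}/4$ pairs form a fraction at most $e^{-m_{t+1}/8}$. Greedy selection therefore gives a family $I_t$ of such subsets, of even size $2m_t\ge e^{m_{t+1}/8}-1$, any two of which differ in at least a quarter of the pairs. For large $m$, induction gives

$$M:=m_1\ge10\exp_{T-1}(m/10).\tag{5.2}$$

For $\beta\in\Delta(I_1)$, draw $i_1$ from $\beta$, and then draw $i_{t+1}$ uniformly from the set $i_t$. Let $X^\beta$ be the rooted stream, with the filtration of this chain, whose only nonzero outcome is $X_T=i_T$. Let $i_t'$ be the same chain started from the uniform law $\beta^0$. Let $Z$ be its price stream with $Z_T=1-i_T'$ and $Z_t=0$ for $t<T$. Then $L_Z\in\mathcal S_T$ by Corollaries 2.4 and 3.4 and the bound $0\le Z\le1$.

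Since $x(1-x')=x-\frac12x^2-\frac12x'^2+\frac12(x-x')^2$, we have

$$L_Z(X^\beta)=\langle\beta,\ell\rangle+R(\beta),\qquad R(\beta)=\tfrac12\min\mathbb E(i_T-i_T')^2,$$

where $\ell$ is a fixed vector and the minimum is over causal couplings. We claim that

$$\tfrac\gamma2\|\beta-\beta^0\|_1\le R(\beta)\le\tfrac14\|\beta-\beta^0\|_1.\tag{5.3}$$

For the upper bound, couple $i_1$ and $i_1'$ maximally. Let the chains move together if they agree at stage $1$, and independently otherwise.

For the lower bound, causality makes $i'_{t+1}$ uniform in $i_t'$ given both histories. If $i_t\ne i_t'$, then with probability at least $1/4$ it falls outside $i_t$, and hence differs from $i_{t+1}$. Thus

$$\mathbb P\{i_T\ne i_T'\}\ge4^{1-T}\cdot\tfrac12\|\beta-\beta^0\|_1.$$

Distinct points of $I_T$ are at least $1/(2m)$ apart, which proves (5.3).

*The dimension.* Let a concave program with $\dim D_0=k<\infty$ $\varepsilon$-approximate $L_Z$. Let $V_i(u)+\ell_i$ be its optimal value given the first decision $u$ and $i_1=i$. Point masses $\beta$ and (5.3) show that $V_i\le1$. The functions $V_i$ are concave, and

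$$\Big|\sup_{u\in D_0}\langle\beta,V(u)\rangle-R(\beta)\Big|\le\varepsilon\quad\text{for all }\beta.\tag{5.4}$$

Group $I_1$ into $M$ pairs. For $s\in[-1,1]^M$, let $\beta^s$ give the $j$th pair the weights $(1\pm s_j/2)/(2M)$. Then $\|\beta^s-\beta^0\|_1=\|s\|_1/(2M)$. For every sign vector $s$, (5.3) and (5.4) provide a point $u^s$ with

$$\langle\beta^s,V(u^s)\rangle\ge\gamma/4-2\varepsilon\ge3\gamma/16.$$

Let $K$ be the convex hull of these points. Since $\beta^s\le3\beta^{s'}$ and $1-V\ge0$, we have $\langle\beta^s,1-V(u^{s'})\rangle\le3$. By concavity, $\langle\beta^s,V\rangle\ge-2$ on $K$. With $\tau=\gamma/48$, concavity again gives

$$\langle\beta^s,V\rangle\ge3\gamma/16-3\tau=\gamma/8\quad\text{on }K_s=(1-\tau)u^s+\tau K.$$

Each $K_s$ lies in $K$ and fills at least a fraction $\tau^k$ of its volume, measured in the affine hull of $K$. Hence some point $u$ lies in $K_s$ for all $s$ in a set $\Sigma$ containing at least a fraction $\tau^k$ of the sign vectors. Let $\bar s$ be the mean of $\Sigma$. Averaging over $\Sigma$ and using (5.3) and (5.4), we get

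$$\gamma/8\le\langle\beta^{\bar s},V(u)\rangle\le\|\bar s\|_1/(8M)+\gamma/32.$$

Thus $\|\bar s\|_1\ge3\gamma M/4$, and $\|\bar s\|_2^2\ge\gamma^2M/2$. On the other hand, by Jensen's inequality,

$$e^{\|\bar s\|_2^2}\le\frac1{|\Sigma|}\sum_{s\in\Sigma}e^{\bar s^\top s}\le\tau^{-k}\prod_j\cosh\bar s_j\le\tau^{-k}e^{\|\bar s\|_2^2/2}.$$

Therefore $k\ge\gamma^2M/(4\ln(48/\gamma))$. As $1/\gamma$ is polynomial in $m$ and $T\ge2$, (5.2) yields $k\ge\exp_{T-1}(m/20)$ for large $m$. □

## 6. One-Period Mean–Risk Models

Let $T=n=1$. All random variables in this section take finitely many values, apart from auxiliary uniform ones. We write $\mu_X$ for the mean.

**COROLLARY 6.1.** *Let $r_X$ depend only on the distribution of $X$, let $\lambda>0$, and let $S(X)=\mu_X-\lambda r_X$ be nondecreasing. Then $S$ is the value of a concave program if and only if $r_X$ is convex in $X$ and concave in the distribution of $X$. If in that case (5.1) also holds, then*

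$$S(X)=\max_{\xi(\cdot)}\Big\{c(\xi)-\int_0^\Lambda F_X^{(2)}(\xi(z))\,dz\Big\},\tag{6.1}$$

*where $\xi$ ranges over bounded nonincreasing functions on $[0,\Lambda]$, and $c$ is a concave functional with values in $[-\infty,\infty)$ that does not depend on $X$.*

*Proof.* The equivalence is Theorem 4.2. Under (5.1), use (3.2) with $N_0=A_S$ and $N_1=[0,\Lambda]$. By (3.3), we may require $y_0$ to be convex and Lipschitz. Shifting a constant between $v_0$ and $v_1$, we may write $y_0(z)=-\int_0^z\xi$ with $\xi$ bounded and nonincreasing. The best choices of $v_0$ and $v_1$ are then

$$c(\xi)=\inf_{(\alpha,q)\in A_S}\big(\alpha-\langle q,y_0\rangle\big)\qquad\text{and}\qquad\min_{0\le z\le\Lambda}\int_0^z(X-\xi)=-\int_0^\Lambda(\xi-X)_+.$$

The first is an infimum of affine functions of $\xi$, hence concave. □

Up to the factor $\Lambda$, the integral in (6.1) is the expected shortfall from an independent random target, as in [20, (2.8)]. Thus every Lipschitz model covered by the corollary amounts to choosing such a target optimally.

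The formulation of Gini's mean difference in [20] suggests a wider class. An *$m$-copy formulation* of $S$ is an identity

$$S(X)=\sup_{u\in D}\ \mathbb E\,f(u,X^1,\dots,X^m)\quad\text{for all }X,\tag{6.2}$$

where $X^1,\dots,X^m$ are independent copies of $X$, $D$ is convex, and $f$ is jointly concave with values in $[-\infty,\infty)$. Any second stage variables are maximized out in $f$.

**THEOREM 6.2.** *Let $\bar\delta_r(X)=\big(\mathbb E(\mu_X-X)_+^r\big)^{1/r}$ with $1\le r<\infty$, and let $\lambda>0$. The functional $S(X)=\mu_X-\lambda\bar\delta_r(X)$ has no $m$-copy formulation, whatever the number $m$ and the dimension of $D$.*

*Proof.* Suppose that (6.2) holds. Let $X$ be uniform on $\{-1,0,1\}$, let $H=\frac1m\mathbf 1_{\{X=1\}}$, and let $\sigma$ be an independent random sign. Take independent copies $(X^i,H^i,\sigma^i)$, and put $\sigma^*=\sigma^I$ with $I$ independent and uniform on $\{1,\dots,m\}$. Then $\mathbb E\{m\sigma^i\mid\sigma^*\}=\sigma^*$. Conditioning on $\sigma^*$ and all the $X^i$, we obtain for every $u$

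$$\mathbb E\,f\big(u,(X^i+m\sigma^iH^i)_i\big)\le\mathbb E\,f\big(u,(X^i+\sigma^*H^i)_i\big)\le\tfrac12S(X+H)+\tfrac12S(X-H).$$

Take the supremum over $u$. The means cancel, and so

$$\bar\delta_r(X+m\sigma H)\ge\tfrac12\bar\delta_r(X+H)+\tfrac12\bar\delta_r(X-H).$$

With $a=1/(3m)$, multiplication by $3^{1/r}$ turns this into

$$1\ge\tfrac12\big((1+a)^r+a^r\big)^{1/r}+\tfrac12(1-a),$$

which is false. □

The quantile models of [20] have the form

$$S(X)=\int_0^1F_X^{(-1)}(s)\,w(s)\,ds\tag{6.3}$$

with an integrable weight $w$. Let $g(s)=\int_{1-s}^1w$ be the value of $S$ at the indicator of an event of probability $s$. For the tail Gini measure $G_X(p)=\frac2{p^2}\int_0^p\big(\mu_Xs-F_X^{(-2)}(s)\big)\,ds$ and $S(X)=\mu_X-\lambda G_X(p)$, we have

$$g(s)=(1-\lambda)s+\frac\lambda{p^2}(s-1+p)_+^2.\tag{6.4}$$

**THEOREM 6.3.** *Suppose that (6.3) has an $m$-copy formulation with $D\subset\mathbb R^k$ in which the supremum is always attained. Then $g$ is the maximum of at most $k+1$ polynomials of degree at most $m$. In particular, for $\lambda>0$ and $0<p<1$, the tail Gini model has no such formulation for any $k$ and $m$.*

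*Proof.* Let $W^1,\dots,W^m$ be independent and uniform on $(0,1)$, and put $B_s=(\mathbf 1_{\{W^i<s\}})_{i=1}^m$. For $0<s<1$, let $u(s)$ be optimal for an indicator of probability $s$. The numbers $f(u(s),x)$, $x\in\{0,1\}^m$, are finite. The polynomial $P_s(r)=\mathbb E\,f(u(s),B_r)$ has degree at most $m$, and satisfies $P_s\le g$ and $P_s(s)=g(s)$.

Let $\Sigma\subset(0,1)$ be finite. We claim that, almost surely, $f$ agrees with an affine function at the points $(u(s),B_s)$, $s\in\Sigma$. By concavity, the value of $f$ at their barycenter is at least the average of its values at these points. The indicators $\mathbf 1_{\{W^1<s\}}$ are comonotone, so the value of (6.3) at their average is the average of the $g(s)$. By (6.2), the reverse inequality therefore holds in expectation, and we have equality almost surely. The barycenter lies in the relative interior of the convex hull of the points, so $f$ has a supporting affine majorant there. This majorant has the same average at the points as $f$, which proves the claim.

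Let $E(r)$ be the span of the differences $u(s)-u(s')$ with $s,s'<r$. These subspaces of $\mathbb R^k$ increase with $r$. Apart from finitely many points, $(0,1)$ is thus covered by at most $k+1$ open intervals on each of which $E$ is constant.

Take $r<s<s'$ in one such interval. Then $u(s')-u(s)\in E(r)$, so

$$u(s')-u(s)=\sum_j\nu_ju(s_j),\qquad s_j<r,\qquad\sum_j\nu_j=0.$$

Fix $x\in\{0,1\}^m$. With positive probability, $W^i\in(r,s)$ whenever $x_i=1$, and $W^i>s'$ whenever $x_i=0$. On this event $B_s=B_{s'}=x$ and all $B_{s_j}=0$. The claim gives

$$f(u(s'),x)-f(u(s),x)=\sum_j\nu_jf(u(s_j),0).$$

The right hand side does not depend on $x$, so $P_{s'}-P_s$ is constant. It is nonpositive at $s$ and nonnegative at $s'$, and hence zero. Each interval thus yields one polynomial that equals $g$ on it and is at most $g$ on $[0,1]$. By continuity, $g$ is the maximum of these polynomials.

For (6.4), one of them would coincide with $g$ on a subinterval of $(1-p,1)$. It would then be $(1-\lambda)s+\lambda(s-1+p)^2/p^2$, which exceeds $g$ for $s<1-p$. □

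The count $k+1$ is sharp: a positive combination of $k$ measures (1.1) with distinct levels in $(0,1)$ uses $k$ variables and gives $k+1$ linear pieces. The theorem concerns formulations valid for all distributions. It does not exclude linear programs built for one given set of scenario probabilities.

## 7. Conclusions

The duality between expected shortfall and the Lorenz curve extends to finite scenario trees. It gives a dual description of dominance, and it identifies the reach of risk-neutral reformulation. A concave, nondecreasing, version independent functional is the value of a stochastic program exactly when additional information never lowers it. Otherwise, on outcomes in a bounded box, its distance from the nearest program is half of the largest loss that information can cause.

For Lipschitz functionals in this class and scalar outcomes in $[0,1]$, finite linear programs achieve any accuracy on all trees at once. From two periods on, each further period adds one exponential to the worst-case number of variables. In one period, the semideviation models have no concave formulation even with independent copies of the outcome. The tail Gini model with $p<1$ needs infinitely many variables if the maximum is to be attained.

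We have not determined the exact order of the number of variables for $T=1$, nor characterized the functionals with an $m$-copy formulation for $m\ge2$.
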